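# Limits of Investment Regulation under Herding: A Logarithmic Ceiling and Sunset Policies That Exceed It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regulator-leader-follower model of Wang and Zhao (2026), a regulator lowers the herd coefficient of an investor with exponential utility in order to raise that investor's expected terminal fund. We determine how large this gain can be when the follower optimizes over all adapted decisions and the policy must leave at least a fraction $\lambda\in(0,1)$ of the herd coefficient. Let $\alpha<\tilde\alpha$ be the risk coefficients of the follower and the leader. A policy that is constant in time gains at most $\min\{1/\alpha,\,2/\alpha-2/\tilde\alpha\}\ln(1/\lambda)$ for every horizon $T$ and every herd coefficient, and this constant is sharp. If $\tilde\alpha\geqslant2\alpha$, withdrawing the same policy at time $T/2$ yields a gain of order $\sqrt T$ for suitable horizon-dependent herd coefficients, and no time-dependent policy achieves a larger order. If $\tilde\alpha<2\alpha$, the gain of time-dependent policies is bounded uniformly in $T$.

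## 1. Introduction

An investor who imitates a more cautious leader holds less of the risky asset and earns less on average. A regulator can recover part of this loss by weakening the urge to imitate, but can rarely remove that urge. It therefore matters how much a partial reduction can achieve, and when it should be applied.

### 1.1 Optimal Investment under Herding

Wang and Zhao (2024) model herding by adding a quadratic penalty for deviating from a leader to the problem of Merton (1969). Related tracking penalties are studied under other objectives by Al-Aradi and Jaimungal (2018) and Lefebvre et al. (2020). The closed-form decision of Wang and Zhao (2024) is derived by treating the terminal fund as Gaussian, and it is the optimum among deterministic decisions. We allow the follower to react to the current fund, as in Merton's problem.

Without a penalty, Xia (2011) and Källblad and Zariphopoulou (2017) deduce properties of the optimal portfolio from a parabolic equation for the risk tolerance. We borrow this approach, although the penalty leads to a coupled system. We also use the minimal-energy drift of Föllmer (1985), in the form presented by Lehec (2013).

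### 1.2 Financial Regulation and Its Limits

The closest work is Wang and Zhao (2026). Their regulator reduces the herd coefficient by a fixed amount throughout the horizon and pays a compensation, subject to individual rationality (IR) and incentive compatibility (IC) constraints. Using the deterministic decision, they find that intervention helps only when the follower is less risk-averse than the leader. They measure its benefit by the *economic gain*, which is the increase in the expected terminal fund.

To our knowledge, two questions have not been answered. First, what is the largest gain that such a mechanism can obtain from a fully optimizing follower? Second, can the regulator obtain more without a stronger instrument?

We answer the first question with a sharp bound that does not depend on the market or the horizon. For the second, we show that timing alone can make the gain unbounded, over all horizons and herd coefficients, exactly when the leader is at least twice as risk-averse as the follower. We also find the optimal order of growth. All proofs are in the Appendix.

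## 2. Problem Formulation

In this section, we recall the model of Wang and Zhao (2026), let the policy depend on time, and normalize the follower's problem.

### 2.1 The Financial Market and the Leader

The interest rate $r$, the excess return $\nu>0$ and the volatility $\sigma>0$ are constant. A *decision* $\pi$ is a process that is progressively measurable for the filtration of a Wiener process $z$ and satisfies $\mathbb E\int_0^T\pi_t^2\,dt<\infty$. It generates the fund
$$dx_t=(rx_t+\nu\pi_t)\,dt+\sigma\pi_t\,dz_t,\qquad x_0=0.$$
The leader has risk coefficient $\tilde\alpha>0$ and takes the Merton decision $\tilde\pi_t=\nu e^{r(t-T)}/(\tilde\alpha\sigma^2)$.

### 2.2 The Follower

The follower has risk coefficient $\alpha>0$ and a private *herd coefficient* $\eta>0$. Without regulation, the follower maximizes
$$\mathbb E\big[-\alpha^{-1}e^{-\alpha x_T}-\eta\,\delta(\pi)\big],\qquad \delta(\pi):=\frac12\int_0^Te^{2r(T-t)}(\pi_t-\tilde\pi_t)^2dt. \tag{1}$$

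### 2.3 The Regulator

The follower reports a value $\hat\eta\in[0,\eta]$. The regulator then lowers the herd coefficient at time $t$ by a deterministic amount $u_t(\hat\eta)\in[0,(1-\lambda)\hat\eta]$, where $\lambda\in(0,1)$ is fixed. The regulator also pays a compensation $c(\hat\eta)$, which adds $v(c(\hat\eta))$ to the follower's objective. We assume that $v$ is an increasing bijection of $[0,\infty)$.

The follower trades according to the reduced coefficient. As in Wang and Zhao (2026), the IR and IC constraints evaluate the outcome by (1) plus $v(c)$. IR requires that truthful participation be no worse than remaining unregulated. IC requires that it be no worse than any report in $[0,\eta]$.

Whatever the report, the reduced coefficient equals $\eta h_t$ for a measurable function $h:[0,T]\to[\lambda,1]$, which we call the *schedule*. The policies of Wang and Zhao (2026) are the constant schedules, and their experiments correspond to $\lambda=0.1$. The *economic gain* is
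$$g(\eta,h):=\mathbb Ex_T^h-\mathbb E\bar x_T,$$
where $x^h$ and $\bar x$ are the follower's optimal funds under $h$ and without regulation.

### 2.4 The Normalized Problem

Define
$$k:=\frac{\alpha}{\tilde\alpha},\qquad \tau:=\frac{\nu^2T}{\sigma^2},\qquad L:=\ln\frac1\lambda,\qquad y_0:=\frac\tau2+\ln\frac{\eta}{\alpha\sigma^2}.$$
Replace $\pi_t$ by $a=\alpha\sigma^2e^{r(T-t)}\pi_t/\nu$, and multiply time by $\nu^2/\sigma^2$. The follower's own Merton decision becomes $a\equiv1$, and the leader's decision becomes $a\equiv k$. With $W$ the rescaled Wiener process, the follower minimizes
$$J(a):=\mathbb E\Big[e^{-y_\tau}+\frac12\int_0^\tau h_t(a_t-k)^2dt\Big],\qquad dy_t=(a_t-\tfrac12)\,dt+a_t\,dW_t. \tag{2}$$
Indeed, $y_\tau=\alpha x_T+\ln(\eta/(\alpha\sigma^2))$, and $J$ is a negative multiple of the regulated objective. Moreover,
$$\alpha\,\mathbb Ex_T=k\tau+\mathbb E\int_0^\tau(a_t-k)\,dt. \tag{3}$$

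## 3. The Optimal Response and the Mechanism

### 3.1 The Follower's Optimal Response

Dividing (2) by $\lambda$ shows that the constant schedule $h\equiv\lambda$ is equivalent to the unregulated problem started from $y_0-L$. For constant policies it is therefore enough to solve the case $h\equiv1$.

**Theorem 1.** *For every schedule, (2) has a unique minimizer. If $h\equiv1$, it is $a_t=A(\tau-t,y_t)$, where $A(s,y)$ and $R(s,y)$ solve $\mathcal DA=\mathcal DR=0$ with*
$$\mathcal Df:=f_s-\tfrac12A^2f_{yy}-(A^2R-\tfrac12)f_y,\qquad A(0,y)=\frac{k+e^{-y}}{1+e^{-y}},\qquad R(0,y)=\frac1{k+e^{-y}}.$$
*The function $A$ takes values between $k$ and $1$. It is nonincreasing in $y$ if $k\leqslant1$ and nondecreasing if $k\geqslant1$.*

Theorem 1 says that a richer follower stays closer to the leader. This feedback works against the regulator, because a policy that raises the fund also restores some of the herding.

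### 3.2 The IR and IC Constraints

**Theorem 2.** *For every $\eta_0>0$ and every schedule $h$, there is a mechanism that satisfies IR and IC for all types and assigns $h$ to the type $\eta_0$.*

The gains constructed below can thus be obtained under asymmetric information. Our upper bounds concern schedules, so they hold whether or not the mechanism is truthful.

## 4. Limits of the Impact on Social Welfare

### 4.1 Constant Policies

**Theorem 3.** *Let $h\equiv\lambda$. If $\alpha\geqslant\tilde\alpha$, then $g(\eta,h)\leqslant0$. If $\alpha<\tilde\alpha$, then for all $\eta,T,r,\nu,\sigma$,*
$$0\leqslant g(\eta,h)\leqslant\min\Big\{\frac1\alpha,\ \frac2\alpha-\frac2{\tilde\alpha}\Big\}\ln\frac1\lambda. \tag{4}$$
*In the latter case, $\sup_{\eta>0}g(\eta,h)$ converges to the right-hand side of (4) as $T\to\infty$, with the other parameters fixed.*

Theorem 3 confirms the direction of intervention found by Wang and Zhao (2026), and it gives a lower bound on the required strength. The remaining fraction of the herd coefficient must be exponentially small in the desired gain. For their values $\alpha=0.25$, $\tilde\alpha=0.3$ and $\lambda=0.1$, no horizon or market yields more than $\frac43\ln10\approx3.07$. A constant policy never recovers a regulatory cost above this ceiling.

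The deterministic formula does not reveal the ceiling. In our notation it reads $a\equiv1-b$, where
$$y_0=\frac{\tau b^2}2+\ln\frac b{1-k-b}.$$
Putting $b=\xi/\sqrt\tau$ shows that lowering $y_0$ by $L$ lowers $\xi^2/2+\ln\xi$ by $L+o(1)$. The formula thus predicts gains of order $\sqrt\tau$, which exceed (4) by an unbounded factor.

### 4.2 Sunset Policies

The *sunset schedule* $h^{\rm s}$ equals $\lambda$ on $[0,T/2)$ and $1$ afterwards. To describe its gain, let $Z$ be a Wiener process on $[0,1]$ started from $1$. Let
$$K:=\{Z_1\geqslant0\}\ \text{ if }\tilde\alpha>2\alpha,\qquad K:=\{\min_tZ_t\geqslant0\}\ \text{ if }\tilde\alpha=2\alpha.$$
With $p:=\mathbb P(K\mid Z_t,\ t\leqslant\frac12)$, define
$$\Gamma(\lambda):=\frac{\mathbb E[Z_1\,p^{1/\lambda-1}\mathbf 1_K]}{\mathbb E[p^{1/\lambda}]}-\mathbb E[Z_1\mid K].$$

**Theorem 4.** *Let $\tilde\alpha\geqslant2\alpha$ and $\eta_T:=\alpha\sigma^2e^{-k\tau+k\sqrt\tau}$. For every $\lambda\in(0,1)$,*
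$$\lim_{T\to\infty}\frac{g(\eta_T,h^{\rm s})}{\sqrt\tau}=\frac{\Gamma(\lambda)}{\tilde\alpha}>0.$$
*Moreover, $\liminf_{\lambda\to0}\Gamma(\lambda)/\sqrt{\ln(1/\lambda)}\geqslant1$.*

By Theorems 3 and 4, regulating for half of the horizon can outperform every constant policy by an unbounded factor. Intuitively, the follower treats a certain terminal fund as a floor and leaves the leader only to stay above it. A constant policy moves this floor by $L/\alpha$. A sunset policy makes deviation cheaper now than later, so the follower builds an early buffer against later fluctuations, whose size is of order $\sqrt\tau$.

The coefficient $\eta_T$ decreases with the horizon, as does the marginal utility of the typical terminal fund. We make no claim of growth for a fixed $\eta$.

### 4.3 General Time-Dependent Policies

**Theorem 5.** *The following bounds hold for every $\eta>0$ and every schedule $h$.*

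*(i) If $\tilde\alpha\geqslant2\alpha$ and $\tau\geqslant1$, then $\alpha\,g(\eta,h)\leqslant(\sqrt{8L}+15)\sqrt\tau+L$.*

*(ii) If $\tilde\alpha<2\alpha$, then $\alpha\,|g(\eta,h)|\leqslant C$, where $C$ depends only on $k$ and $\lambda$.*

When $\tilde\alpha\geqslant2\alpha$, the sunset policy therefore has the optimal order in $T$. As $\lambda\to0$, its coefficient of $\sqrt\tau$ also has the optimal order $\sqrt{\ln(1/\lambda)}$. Part (ii) shows that the condition $\tilde\alpha\geqslant2\alpha$ in Theorem 4 cannot be weakened.

## 5. Conclusion

Against a follower who reacts to the current fund, constant regulation has a sharp logarithmic ceiling. Time-dependent regulation of the same strength raises the largest gain to order $\sqrt T$ when $\tilde\alpha\geqslant2\alpha$, and leaves it bounded otherwise. We have not determined the best constants for time-dependent policies.

## Appendix A. Proof of Theorems

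### A.1 Preliminaries

We use three known results.

**(C1) Existence.** Consider the system $U_s=\frac12\Sigma(U)^2U_{yy}+b(U)U_y$ on $[0,\tau]\times\mathbb R$. Suppose that the scalar functions $\Sigma,b$ and the initial datum are bounded together with all their derivatives, and that $\inf\Sigma>0$. Then there is a classical solution with $U,U_s,U_y,U_{yy}$ bounded (Ma et al., 1994, Section 3, based on Ladyženskaja et al., 1968, Chapter VII). By the Schauder estimates (Ladyženskaja et al., 1968, Theorem IV.5.1), all derivatives are then bounded. The same conclusion holds for uniformly parabolic linear equations whose coefficients and data are bounded together with all their derivatives.

**(C2) Maximum principle.** Suppose that $f_s\geqslant\frac12\Sigma^2f_{yy}+bf_y+cf$ with bounded continuous coefficients and $\inf\Sigma>0$. If $|f|\leqslant Ce^{C|y|}$ and $f(0,\cdot)\geqslant0$, then $f\geqslant0$. If in addition $f(0,\cdot)>0$, then $f>0$ (Friedman, 1964, Chapter 2).

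**(C3) Entropy and energy.** Let $B$ be a Wiener process on $[0,1]$ and $\beta$ an adapted drift. The law of $B+\int\beta\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^1\beta^2dt$ with respect to Wiener measure. Conversely, let $Q$ be absolutely continuous with respect to Wiener measure, and suppose that the equation driven by its Girsanov drift has pathwise uniqueness. Then a drift adapted to $B$ produces the law $Q$ and attains equality (Lehec, 2013, Proposition 1 and Theorem 4).

We apply the converse only to Doob transforms. On each of at most two time intervals, their drift is the logarithmic derivative of a positive solution of the backward heat equation. It is locally Lipschitz in an open domain that the paths do not leave, so pathwise uniqueness holds. In particular, conditioning on staying above $-b$, where $b>0$, gives a drift $\beta^b$ with
$$B_t+\int_0^t\beta^b\,ds\geqslant-b\quad(t\leqslant1),\qquad \mathbb E\int_0^1(\beta^b)^2dt\leqslant-2\ln\big(1-e^{-b^2/2}\big). \tag{5}$$

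The functional $J$ is strictly convex and coercive on the Hilbert space of decisions. It is lower semicontinuous by Fatou's lemma and finite at $a\equiv1$. Hence it has a unique minimizer. Unless stated otherwise, first passage times are capped at $\tau$.

**Lemma 1.** *If $J(a)<\infty$, then $e^{-y_t}\leqslant\mathbb E[e^{-y_\tau}\mid\mathcal F_t]$ and*
$$J(a)=e^{-y_0}+\frac12\,\mathbb E\int_0^\tau\big[e^{-y_t}(a_t-1)^2+h_t(a_t-k)^2\big]dt. \tag{6}$$

*Proof.* Under the measure $\hat{\mathbb P}$ with density $e^{-W_\tau-\tau/2}$, the process $\hat W_t=W_t+t$ is a Wiener process. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, $\int(a-1)\,d\hat W$ is a $\hat{\mathbb P}$-martingale. Jensen's inequality gives
$$\mathbb E[e^{-y_\tau}\mid\mathcal F_t]=e^{-y_t}\,\hat{\mathbb E}\big[e^{-\int_t^\tau(a-1)d\hat W}\mid\mathcal F_t\big]\geqslant e^{-y_t}.$$
Thus $e^{-y}$ is uniformly integrable over stopping times. Localizing $de^{-y}=e^{-y}[\frac12(a-1)^2dt-a\,dW]$ proves (6). ∎

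The next two lemmas concern the optimal response to an arbitrary schedule when $k<1$. They also hold for $\lambda=1$, which is the unregulated problem. Put
$$D_t:=y_t-(\tfrac12-k)^+(\tau-t),\qquad \Lambda:=L+\sqrt{8(L+1)\tau}.$$

**Lemma 2.** *Let $S_+$ be the first time that $D_t\geqslant\Lambda$. Then $\mathbb E\int_{S_+}^\tau|a-k|\,dt\leqslant2\sqrt\tau$.*

*Proof.* Take $b=\sqrt{2(L+1)}$, so that $\Lambda=L+2b\sqrt\tau$. Let $\beta^b$ be driven by $B_t=(W_{S_++\tau t}-W_{S_+})/\sqrt\tau$, with $W$ extended beyond $\tau$, and let $M=\int\beta^b\,dB$. By (5),
$$\mathbb EM_1^2\leqslant-2\ln(1-\lambda/e)\leqslant\lambda.$$

On $\{S_+<\tau\}$, consider the continuation that uses $k+k\beta^b_{(t-S_+)/\tau}/\sqrt\tau$ until the state reaches $L$, and uses $1$ afterwards. Before the switch, the state is at least $L+b\sqrt\tau-\sup|M|$. By Doob's inequality, a switch has probability at most $\lambda/(2\tau)$.

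Since $e^{-y}$ is a martingale after the switch, the expected terminal cost on $\{S_+<\tau\}$ is at most $e^{-L}=\lambda$. The expected penalty after $S_+$ is at most $\lambda/2+\lambda/4$. Optimality therefore gives $\frac\lambda2\mathbb E\int_{S_+}^\tau(a-k)^2dt\leqslant2\lambda$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.** *Let $\tau\geqslant1$, and let $S_-$ be the first time that $y_t\geqslant-\ln\tau$. Then $\mathbb E\int_0^{S_-}(a-1)^2dt\leqslant1$.*

*Proof.* Comparison with $a\equiv1$ in (6) gives $\mathbb E\int_0^\tau e^{-y}(a-1)^2dt\leqslant\tau$. Before $S_-$ we have $e^{-y}\geqslant\tau$. ∎

### A.2 Theorem 1

Modify the coefficients of $\mathcal D$ outside the rectangle $[\min(k,1),\max(k,1)]\times[0,1/k]$ so that (C1) applies. By (C2), the solution $(A,R)$ stays in this rectangle and $R>0$. It therefore solves the original system. The derivative $A_y$ solves a homogeneous linear equation with bounded coefficients, so it keeps its initial sign.

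Let $\Theta:=R_y+R^2-R/A$, which vanishes at $s=0$. Direct differentiation gives
$$\begin{aligned}
\mathcal D(R_y)&=AA_yR_{yy}+2AA_yRR_y+A^2R_y^2,\\
\mathcal D(R^2)&=-A^2R_y^2,\\
\mathcal D(R/A)&=A_yR_y-RA_y^2/A.
\end{aligned}$$
Hence $\mathcal D\Theta=AA_y\Theta_y$, and (C2) gives $\Theta\equiv0$. For $P:=1/R$, this means
$$P_y=1-P/A. \tag{7}$$
In particular, $P$ grows at most exponentially in $y$.

Define $\mathcal Lf:=f_s-\frac12A^2f_{yy}-(A-\frac12)f_y$. From $\mathcal DP=-A^2P_y^2/P$ and (7), we obtain
$$\mathcal LP=0,\qquad \mathcal L(Pf)=P\,\mathcal Df\quad\text{for smooth }f. \tag{8}$$

The feedback $a_t=A(\tau-t,y_t)$ is bounded and Lipschitz, so the state equation has a strong solution. By (7) and (8), $\mu_t:=P(\tau-t,y_t)-k$ is a square-integrable martingale with
$$\mu_\tau=e^{-y_\tau},\qquad d\mu_t=(a_t-k-\mu_t)\,dW_t.$$
For any other decision $a+\zeta$, convexity and the Itô isometry give
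$$J(a+\zeta)-J(a)\geqslant\mathbb E\Big[-\mu_\tau\int_0^\tau\zeta\,(dt+dW)+\int_0^\tau(a-k)\zeta\,dt\Big]=0.$$
Thus $a$ is the minimizer. ∎

### A.3 Theorem 2

Let $\Delta$ be the value of $\delta$ at the follower's own Merton decision. Reports below $\eta_0$ receive neither policy nor compensation. Reports $\hat\eta\geqslant\eta_0$ receive the reduction $(1-h_t)\eta_0$ and the compensation $v^{-1}(\eta_0\Delta/\lambda)$.

Consider a type $\eta\geqslant\eta_0$ with regulated response $\omega$. By Lemma 1, the Merton decision maximizes expected utility, so the regulated penalty of $\omega$ is at most that of the Merton decision. This gives $\mathbb E\delta(\omega)\leqslant\Delta/\lambda$.

The value of (1) at $\omega$ is therefore at least the regulated optimum minus $\eta_0\Delta/\lambda$. The regulated optimum is at least the unregulated one, so IR holds. A lower report gives either the same outcome or the unregulated outcome, so IC holds. Types below $\eta_0$ can obtain only the unregulated outcome. ∎

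### A.4 Theorem 3

Let $G$ solve $\mathcal LG=A-k$ with $G(0,\cdot)=0$. It is bounded together with its derivatives, and $G(\tau,y_0)=\mathbb E\int_0^\tau(a-k)\,dt$ for the unregulated response. By (3),
$$\alpha g=G(\tau,y_0-L)-G(\tau,y_0). \tag{9}$$

*Step 1: the sign and the bound $L/\alpha$.* The function $w:=1+G_y$ satisfies $w(0,\cdot)=1$ and
$$G_s=\tfrac12A^2w_y+(A-\tfrac12)w-(k-\tfrac12), \tag{10}$$
$$w_s=\tfrac12A^2w_{yy}+(AA_y+A-\tfrac12)w_y+A_yw.$$
By (C2) and the sign of $A_y$, we have $w\geqslant1$ if $k\geqslant1$, and $0\leqslant w\leqslant1$ if $k<1$. Thus $g\leqslant0$ in the first case and $0\leqslant\alpha g\leqslant L$ in the second.

To prove (4), it remains to show that $w\geqslant2k-1$ when $\frac12<k<1$. We assume this range in Steps 2 and 3.

*Step 2: $A_s\geqslant0$.* Let $H:=P(1-A)$. By (8), $\mathcal LH=0$. Its initial value $(1-k)A(0,\cdot)$ is decreasing, so (C2) applied to $H_y$ gives $H_y\leqslant0$. Substituting (7) and its derivative into $\mathcal LP=0$ gives $P_s=-\frac12H_y$. Hence $R_s\leqslant0$, and
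$$\mathcal D(A_s)-(AA_{yy}+2ARA_y)A_s=A^2R_sA_y\geqslant0.$$
At $s=0$, write $\ell=1/(1+e^y)$. Then $A=k+(1-k)\ell$ and $AR=1-\ell$, so
$$A_s(0,y)=\tfrac12(1-k)\,\ell(1-\ell)(1-A)(1-A+2\ell A)\geqslant0.$$
The claim follows from (C2).

*Step 3: $w\geqslant2k-1$.* Differentiating $\mathcal LG=A-k$ in $s$ and using (10), we get
$$\mathcal L(G_s)=A_s(Aw_y+w)=\frac{A_s}{A}\big[2G_s+(2k-1)+(1-A)w\big]\geqslant\frac{2A_s}{A}G_s.$$
Since $G_s(0,\cdot)=A(0,\cdot)-k\geqslant0$, (C2) gives $G_s\geqslant0$.

For $\hat w:=w-(2k-1)$, equation (10) becomes
$$\tfrac12A^2\hat w_y+(A-\tfrac12)\hat w=G_s+(2k-1)(1-A)\geqslant0.$$
Thus $\hat w\exp\int_0^y(2A-1)A^{-2}dy'$ is nondecreasing in $y$. It tends to $0$ as $y\to-\infty$, because $\hat w$ is bounded and $(2A-1)A^{-2}\geqslant2k-1>0$. Hence $\hat w\geqslant0$, which proves (4).

*Step 4: sharpness.* Let $k<1$ and $\tau\geqslant1$, and put
$$y^+:=(\tfrac12-k)^+\tau+\sqrt{8\tau},\qquad y^-:=-\tfrac\tau2-\ln\tau.$$
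Lemma 2 with $\lambda=1$ gives $G(\tau,y^+)\leqslant2\sqrt\tau$.

Now start the unregulated problem from $y^-$. On $\{S_-<\tau\}$,
$$\tfrac12(\tau-S_-)=W_{S_-}+\int_0^{S_-}(a-1)(dt+dW).$$
Lemma 3 gives $\mathbb E(\tau-S_-)\leqslant2(2\sqrt\tau+1)\leqslant6\sqrt\tau$. Since $a\geqslant k$,
$$G(\tau,y^-)\geqslant(1-k)\,\mathbb ES_--\sqrt\tau\geqslant(1-k)\tau-7\sqrt\tau. \tag{11}$$

Cover $[y^-,y^+]$ by $\lceil(y^+-y^-)/L\rceil$ consecutive intervals of length $L$. The function $G(\tau,\cdot)$ is nonincreasing, and $y^+-y^-=\max\{1-k,\frac12\}\tau+O(\sqrt\tau)$. On one of these intervals, $G(\tau,\cdot)$ therefore drops by at least $\min\{1,2(1-k)\}L-o(1)$. As $\eta$ varies, $y_0$ takes every real value, so (9) completes the proof. ∎

### A.5 Theorem 4

Here $k\leqslant\frac12$ and $y_0=(\frac12-k)\tau+k\sqrt\tau$. We realize all horizons on one probability space by writing
$$W_{\tau t}=\sqrt\tau B_t,\qquad a_{\tau t}=k+k\beta_t/\sqrt\tau,\qquad t\in[0,1].$$
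Put $Z_t:=1+B_t+\int_0^t\beta\,ds$, $M_t:=\int_0^t\beta\,dB$ and $\gamma:=(\frac12-k)/k\geqslant0$. Then
$$y_{\tau t}=k\big[\sqrt\tau Z_t+M_t+\gamma\tau(1-t)\big], \tag{12}$$
and $J=\mathbb Ee^{-y_\tau}+k^2I(\beta)$, where
$$I(\beta):=\frac\lambda2\,\mathbb E\int_0^{1/2}\beta^2dt+\frac12\,\mathbb E\int_{1/2}^1\beta^2dt.$$
Call a square-integrable $\beta$ *feasible* if $Z\in K$ almost surely. Steps 1–3 form a $\Gamma$-convergence argument, and they also apply with $\lambda=1$.

*Step 1: the limit problem.* Regard $p$ as a functional of the path up to time $\frac12$, and let $\mathcal N$ be the Wiener expectation of $p^{1/\lambda}$. A law carried by a set of measure $p$ has relative entropy at least $-\ln p$.

For feasible $\beta$, apply (C3) on $[0,\frac12]$, and conditionally on $\mathcal F_{1/2}$ on $[\frac12,1]$. If $\mathcal E$ is the relative entropy of the law of $Z|_{[0,1/2]}$, then
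$$I(\beta)\geqslant\lambda\mathcal E-\mathbb E\ln p(Z)\geqslant-\lambda\ln\mathcal N,$$
where the last step is Jensen's inequality.

Let $Q_\lambda$ have density $\mathbf 1_Kp^{1/\lambda-1}/\mathcal N$. Its density up to time $\frac12$ is $p^{1/\lambda}/\mathcal N$, and it is a Doob transform on each half of $[0,1]$. By (C3), its drift $\beta^*$ attains equality in both inequalities. The feasible set is convex and $I$ is strictly convex, so $\beta^*$ is the unique feasible minimizer.

*Step 2: $\limsup_{\tau\to\infty}\min J\leqslant k^2I(\beta^*)$.* Fix $\varepsilon\in(0,\frac12)$ and take $\beta=(1-2\varepsilon)\beta^*+2\varepsilon\beta^b$, with $b=\frac12$ in (5). Then $Z_1\geqslant\varepsilon$. If $k=\frac12$, then $Z_t\geqslant\varepsilon$ for all $t$.

Use this decision until the first rescaled time $S$ at which (12) vanishes, and use $a=1$ afterwards. Set $S=\infty$ if there is no such time. The cost is at most
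$$k^2I(\beta)+\mathbb E\min\{1,e^{-k(\varepsilon\sqrt\tau+M_1)}\}+\mathbb E\big[(1+\tau(1-S))\mathbf 1_{S\leqslant1}\big].$$
The second term tends to zero by dominated convergence.

For the third term, let $F:=\{\sup|M|\geqslant\varepsilon\sqrt\tau/2\}$. Since $\sup|M|$ is a fixed square-integrable variable, $\tau\,\mathbb P(F)\to0$. On $\{S\leqslant1\}\setminus F$, we have
$$Z_S+\gamma\sqrt\tau(1-S)<\varepsilon/2.$$
This is impossible when $k=\frac12$.

When $k<\frac12$, let $N:=\sup_t\mathbb E[(\int_0^1\beta^2ds)^{1/2}\mid\mathcal F_t]$, which is square-integrable by Doob's inequality. Taking conditional expectations in $Z_1\geqslant\varepsilon$ gives $Z_t\geqslant\varepsilon-N\sqrt{1-t}$. On $\{S\leqslant1\}\setminus F$, it follows that
$$\varepsilon/2+\gamma\sqrt\tau(1-S)<N\sqrt{1-S}.$$
This implies both $N^2\geqslant2\varepsilon\gamma\sqrt\tau$ and $\tau(1-S)\leqslant N^2/\gamma^2$. Hence the third term also tends to zero. Letting $\varepsilon\to0$ proves the claim.

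*Step 3: convergence of the responses.* Let $\beta^\tau$ be optimal, with associated processes $Z^\tau$ and $M^\tau$. By Step 2, $\beta^\tau$ is bounded in $L^2$ and $\mathbb Ee^{-y_\tau}$ is bounded for large $\tau$. Lemma 1 then bounds the expected negative part of $y_{\tau t}$, uniformly in $t$ and $\tau$.

Since $\mathbb E|M^\tau_t|$ is also bounded, (12) gives $\mathbb E\max\{-Z_t^\tau,0\}\to0$ for $t=1$, and for every $t$ when $k=\frac12$. This expectation is a convex continuous functional of $\beta$, so every weak limit point of $\beta^\tau$ is feasible.

By Step 2 and the weak lower semicontinuity of $I$, every such limit point equals $\beta^*$. Therefore
$$\frac1{\sqrt\tau}\,\mathbb E\int_0^\tau(a-k)\,dt=k\,\mathbb E\int_0^1\beta^\tau dt\longrightarrow k\,(\mathbb E_{Q_\lambda}Z_1-1).$$
Subtracting the same limit for $\lambda=1$ and using (3) gives $g/\sqrt\tau\to\Gamma(\lambda)/\tilde\alpha$.

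*Step 4: the size of $\Gamma$.* Let $\Phi$ be the standard normal distribution function. On $K$ we have $p=\psi(Z_{1/2})$. Under every $Q_\lambda$, the conditional mean of $Z_1$ given the path up to time $\frac12$ is $m(Z_{1/2})$. These functions are as follows.

- If $k<\frac12$, then $\psi(x)=\Phi(\sqrt2x)$, and $m(x)$ is the mean of a normal variable with mean $x$ and variance $\frac12$ conditioned to be positive. Its derivative is twice the conditional variance.
- If $k=\frac12$, then $\psi(x)=2\Phi(\sqrt2x)-1$ and $m(x)=x/\psi(x)$ for $x>0$, by optional stopping. Here $\psi$ is strictly concave with $\psi(0)=0$.

In both cases $\psi$ and $m$ are strictly increasing, and $m(x)\geqslant x$. Hence
$$\Gamma(\lambda)=\frac{\operatorname{Cov}_{Q_1}\big(m(Z_{1/2}),\,\psi(Z_{1/2})^{1/\lambda-1}\big)}{\mathbb E_{Q_1}\psi(Z_{1/2})^{1/\lambda-1}}>0.$$

Finally, $1-\psi(x)=e^{-x^2(1+o(1))}$ as $x\to\infty$. Fix $c\in(0,1)$ and let $\lambda\to0$. On $\{Z_{1/2}\leqslant c\sqrt L\}$ we have $p^{1/\lambda}\leqslant\exp(-e^{(1-c^2+o(1))L})$. The event $\{2\sqrt L\leqslant Z_{1/2}\leqslant2\sqrt L+1\}$ shows that $\mathcal N\geqslant e^{-O(L)}$. Thus
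$$\mathbb E_{Q_\lambda}Z_1\geqslant\mathbb E_{Q_\lambda}Z_{1/2}\geqslant c\sqrt L-o(1).$$
Since $\mathbb E_{Q_1}Z_1$ does not depend on $\lambda$, letting $c\to1$ proves the last assertion. ∎

### A.6 Theorem 5

Write $G^h:=\mathbb E\int_0^\tau(a-k)\,dt$ for the response to $h$. Then $\alpha g=G^h-G(\tau,y_0)$.

*Part (i).* Here $k\leqslant\frac12$, so $dD_t=(a_t-k)\,dt+a_t\,dW_t$. Put
$$F_0:=\min\{(1-k)\tau,\ (-D_0)^+\}.$$
Since $-1\leqslant G_y\leqslant0$, inequality (11) gives
$$G(\tau,y_0)\geqslant(1-k)\tau-7\sqrt\tau-(y_0+\tfrac\tau2+\ln\tau)^+.$$
Together with $G\geqslant0$ and $\ln\tau\leqslant\sqrt\tau$, this yields
$$G(\tau,y_0)\geqslant F_0-8\sqrt\tau. \tag{13}$$

By Lemma 2, $G^h\leqslant\mathbb ED_{S_+}-D_0+2\sqrt\tau$. Since $D_{S_+}\leqslant\max\{D_0,\Lambda\}$,
$$G^h\leqslant(-D_0)^++\Lambda+2\sqrt\tau.$$

Suppose next that $-D_0>(1-k)\tau$, so that $y_0<-\tau/2\leqslant-\ln\tau$. Since $D\leqslant y$, we have $S_-\leqslant S_+$. Considering $S_-<\tau$ and $S_-=\tau$ separately gives $D_{S_+}\leqslant y_{S_-}+\ln\tau+\Lambda$. By Lemma 3, $\mathbb Ey_{S_-}\leqslant y_0+\tau/2+\sqrt\tau$. Hence
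$$G^h\leqslant(1-k)\tau+\Lambda+4\sqrt\tau.$$

In all cases $G^h\leqslant F_0+\Lambda+4\sqrt\tau$. With (13), we obtain
$$\alpha g\leqslant\Lambda+12\sqrt\tau\leqslant(\sqrt{8L}+15)\sqrt\tau+L.$$

*Part (ii).* Here $k>\frac12$, and constants $C$ depend only on $k$ and $\lambda$. Put
$$\rho:=\min(k,1)-\tfrac12,\qquad \theta:=\frac{\rho}{\max(k,1)^2},\qquad f(y):=\ln(1+e^{-\theta y}).$$
Take a Lipschitz feedback $\hat a(y)$ with values between $k$ and $1$ that equals $1$ for $y\leqslant0$ and $k$ for $y\geqslant1$. Then
$$(\hat a-\tfrac12)f'+\tfrac12\hat a^2f''\leqslant-\frac{\theta\rho}{2(1+e^{\theta y})},$$
while its running cost in (6) is at most $C/(1+e^{\theta y})$. By Itô's formula, its expected running cost from the state $y$ is at most $Cf(y)$, for any remaining horizon.

For $n\in\mathbb Z$, let $S_n$ be the first time that the optimal state is at least $n$. Comparison with the decision that switches to $\hat a$ at $S_n$ gives
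$$\mathbb E\int_{S_n}^\tau\big[e^{-y}(a-1)^2+\lambda(a-k)^2\big]dt\leqslant Cf(n).$$
Let $a^{(n)}=1$ for $n<0$ and $a^{(n)}=k$ for $n\geqslant0$. Define
$$V_n:=\mathbb E\int_{S_n}^{S_{n+1}}(a-a^{(n)})^2dt,\qquad t_n:=\mathbb E(S_{n+1}-S_n).$$
We obtain $V_n\leqslant C|n|e^n$ for $n<0$ and $V_n\leqslant Ce^{-\theta n}$ for $n\geqslant0$. Furthermore,
$$1\geqslant\mathbb E(y_{S_{n+1}}-y_{S_n})\geqslant\rho\,t_n-\sqrt{t_nV_n},$$
so $t_n\leqslant C$. Summing $V_n$ and $\sqrt{t_nV_n}$ over $n$ gives
$$\mathbb E\int_0^{S_0}\big[|a-1|+(a-1)^2\big]dt+\mathbb E\int_{S_0}^\tau|a-k|\,dt\leqslant C. \tag{14}$$

Let $Y_t:=y_0+t/2+W_t$. By (14),
$$|G^h-(1-k)\,\mathbb ES_0|\leqslant C,\qquad \mathbb E|y_{S_0}-Y_{S_0}|\leqslant C.$$
The same estimates hold for the unregulated state $\bar y$ and its passage time $\bar S_0$. It remains to compare the two passage times.

If $y_0\geqslant0$, both are zero. Otherwise, on $\{S_0>\bar S_0\}$ we have $y_{S_0}\leqslant0=\bar y_{\bar S_0}$. Optional stopping gives
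$$\tfrac12\mathbb E(S_0-\bar S_0)^+=\mathbb E\big[(Y_{S_0}-Y_{\bar S_0})\mathbf 1_{S_0>\bar S_0}\big]\leqslant\mathbb E|y_{S_0}-Y_{S_0}|+\mathbb E|\bar y_{\bar S_0}-Y_{\bar S_0}|\leqslant C.$$
By symmetry, $\mathbb E|S_0-\bar S_0|\leqslant C$. Hence $\alpha|g|\leqslant C$. ∎
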